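# BYZANTINES COST THEIR DESCRIPTION LENGTH: DISTRIBUTED NONCONVEX SGD UNDER ARBITRARY ATTACK SCHEDULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a smooth nonconvex function $f$ by a fusion center and $w$ workers, an $\alpha$-fraction of which are Byzantine. For a fixed Byzantine set, Bulusu, Khanduri, Sharma and Varshney reach $\|\nabla f(x)\|^2\le\epsilon$ in $\tilde O\big(\frac1{w\epsilon^2}+\frac{\alpha^2}{\epsilon^2}\big)$ rounds. We allow an adaptively chosen Byzantine set for every round and every coordinate. Given any prior on these schedules, suppose that the realized schedule has description length at most $H$. For $\alpha$ bounded away from $1/2$, we prove that

$$T=O\Big(\frac1\epsilon+\frac1{w\epsilon^2}+\frac{\alpha H}{w\epsilon}\Big)$$

rounds suffice, with no hidden logarithms or dimension factors. Linear speedup therefore survives many attacks that replace the whole Byzantine set in every round. A lower bound shows that the last term is sharp when the fusion center has no samples of its own. The fusion center's computation is exponential in general.

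***Index Terms*—** Byzantines, Nonconvex optimization, Description length, Minimax rates

## 1. INTRODUCTION

Averaging the stochastic gradients of $w$ workers divides their variance by $w$. Distributed stochastic gradient descent (SGD) thus reaches a squared gradient norm of order $1/T+1/\sqrt{wT}$ in $T$ rounds. This linear speedup is the main reason to distribute the computation.

Byzantine nodes threaten the speedup, because they can hide a bias inside the sampling noise. The fusion center (FC) can expose this bias by comparing nodes over many rounds, provided that the same nodes keep misbehaving. An attacker who rotates among machines, or corrupts different coordinates at different machines, leaves no node with a clean record. We show that the FC does not need such a node. It is enough that the pattern of corruption has a short description, even though the corrupted values are arbitrary.

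**Related Work:** Building on the convex analysis of [2], Bulusu et al. [1] state the rate $\tilde O(1/\sqrt{wT}+\alpha/\sqrt T)$. They assume a fixed Byzantine set, bounded noise, bounded gradients, and samples at the FC. In [3], the same rate is proved without the last two assumptions. Under bounded variance, worker momentum gives the leading term $\sqrt{(1/w+\alpha)/T}$ [4]. This is optimal among methods that see the messages only through a generic robust aggregator [5], a class that excludes our method. In [6], the Byzantine-free rate is recovered after a statistical test identifies the attackers. We do not need the attackers to be identifiable.

The closest work on changing identities is [7]. With bounded noise and $S$ rounds containing a switch, it gives $\tilde O(\sqrt{\gamma/T}+\gamma S/T)$ for $\gamma=\alpha+1/w$, along with a refinement for few switches. The bound does not vanish when $S$ is proportional to $T$. The generalized model, in which each coordinate has its own Byzantine set, was introduced in [8] and is listed as future work in [1]. The idea of bounding the *total* estimation error over all rounds appears in [9], for a fixed corrupted set.

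Several of our tools have earlier sources. Weighting a hypothesis by the reciprocal of its averaged pairwise tests follows Audibert and Catoni [10]; see also [11]. Paying a log-prior once over a whole sequence is the principle of the aggregating algorithm [12], and recurring experts were studied in [13]. Our lower bound uses Wyner's soft-covering idea [14].

**Contributions:**

- We bound the cost of an arbitrary attack by the description length of its schedule (Theorem 4.1). The bound covers the generalized model and needs neither bounded gradients nor samples at the FC. If the FC has samples, it also covers a Byzantine majority.
- For a fixed set and $\alpha\le1/3$, the term $\alpha/\sqrt T$ of [1, 3] improves to $\alpha^2\log(e/\alpha)/T$. An unknown schedule of period $P$ costs only $P$ times as much, although it may switch in every round (Corollary 4.2).
- For an FC without samples, we match the Byzantine term up to an absolute constant, for every $\alpha<1/2$ and every description length of at least one bit (Theorem 4.3 and Corollary 4.4).

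### 1.1. Outline and Notations

Section 2 defines schedules and their description length. Section 3 gives the algorithm and bounds its estimation error. Section 4 proves the upper and lower bounds, and Section 5 lists open questions.

**Notation:** We write $[w]=\{1,\dots,w\}$, $\|\cdot\|$ for the Euclidean norm, and $[y]_j$ for coordinate $j$ of $y$. Logarithms are natural, and $C$ denotes an absolute constant.

## 2. SYSTEM MODEL

The FC communicates with $w$ workers in $T\ge2$ synchronous rounds. Let $b=\alpha w\ge1$ be an integer. We treat two settings together, with $V$ denoting the nodes that draw samples.

- *No FC samples:* $V=[w]$, $b<w/2$, and $m=w-2b$.
- *FC samples, as in [1]:* $V=\{0\}\cup[w]$, where node $0$ is the FC. Here $b<w$ and $m=\max\{w-2b,0\}+1$.

Put $n=|V|$ and $h=n-b$. A *normal set* is obtained by deleting $b$ workers from $V$. It has $h$ elements, and any two normal sets share at least $m$ elements. Define

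$$\kappa=\frac1m-\frac1h,\qquad \rho_0=\frac1h-\frac1n. \tag{1}$$

Then $0<\rho_0\le\kappa$. If $m=2h-n$, this follows from the convexity of $1/x$. Otherwise $m=1$ and $h\ge2$, so $\kappa\ge1/2\ge\rho_0$. Without FC samples, $\kappa=\frac{\alpha}{(1-\alpha)(1-2\alpha)w}$.

**Problem Formulation:** The objective is $f(x)=\mathbb E_{s\sim\mathfrak D}f_s(x)$ on $\mathbb R^d$. For known $L,\Delta,v>0$, we assume that $f(x_1)-\inf f\le\Delta$ at the initial point $x_1$, and that for all $x,y,s$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2, \tag{2}$$

$$\mathbb E\nabla f_s(x)=\nabla f(x),\qquad\|\nabla f_s(x)-\nabla f(x)\|\le v. \tag{3}$$

In round $t$ the FC broadcasts a point $x$. Each $i\in V$ has a *clean gradient* $z_{i,t}=\nabla f_{s_{i,t}}(x)$, where $s_{i,t}\sim\mathfrak D$ is a fresh independent sample. The adversary sees the entire past and all clean gradients of the current round. It then determines the messages $\nabla_{i,t}$.

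**Schedules:** A *schedule* $\sigma$ assigns a normal set $\sigma_{t,j}$ to every round $t$ and coordinate $j$. It *fits* a run if

$$[\nabla_{i,t}]_j=[z_{i,t}]_j\qquad\text{for all }t,\ j\text{ and }i\in\sigma_{t,j}.$$

A schedule is *whole-vector* if $\sigma_{t,j}$ does not depend on $j$. In [1] it depends on neither $j$ nor $t$.

The FC chooses a probability distribution $\pi$ on schedules, with support $\Sigma$. The *description length* of a run is the random variable

$$\ell=\min\{\log(1/\pi(\sigma)):\sigma\in\Sigma\text{ fits the run}\}. \tag{4}$$

We assume that some $\sigma\in\Sigma$ fits. The adversary knows $\pi$, need not sample from it, and need not commit to a schedule in advance. The FC is not told $\ell$.

## 3. SCHEDULE-WEIGHTED SGD

Algorithm 1 holds each iterate for two blocks of $B$ rounds. In the first block, each schedule proposes a gradient. The second block tests the proposals against one another.

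For a block $I$, define $A(I,\sigma)\in\mathbb R^d$ by

$$[A(I,\sigma)]_j=\frac1B\sum_{t\in I}\frac1{|\sigma_{t,j}|}\sum_{i\in\sigma_{t,j}}[\nabla_{i,t}]_j .$$

The same formula defines $A(I,\sigma\cap\tau)$, where the intersection is taken separately for each $(t,j)$.

---

**Algorithm 1** Schedule-Weighted SGD

1. Set $N_0=\sqrt{L\Delta hT}/v$, $N=\min\{\lfloor T/2\rfloor,\lceil N_0\rceil\}$, $B=\lfloor T/(2N)\rfloor$, $\lambda=B/(2\kappa v^2)$, and $\nu_1=\pi$.
2. **for** $k=1,\dots,N$ **do**
3. &emsp;Broadcast $x_k$ during a block $I_k$ of $B$ rounds, and then during a second such block $I_k'$.
4. &emsp;For $\sigma,\tau\in\Sigma$, set $p_{k,\sigma}=A(I_k,\sigma)$, $q_{k,\sigma}=A(I_k',\sigma)$ and $q_{k,\sigma\cap\tau}=A(I_k',\sigma\cap\tau)$.
5. &emsp;With $c_k$ from (6), set $W_k(\sigma)=\sum_\tau\nu_k(\tau)e^{\lambda c_k(\sigma,\tau)}$ and $r_k(\sigma)=\nu_k(\sigma)/W_k(\sigma)$.
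6. &emsp;Set $\hat\nabla_k=\sum_\sigma r_k(\sigma)p_{k,\sigma}\big/\sum_\sigma r_k(\sigma)$ and $x_{k+1}=x_k-\hat\nabla_k/L$.
7. &emsp;Let $\nu_{k+1}$ be the distribution proportional to $r_k(\sigma)\exp\big(\frac\lambda8\|\hat\nabla_k-p_{k,\sigma}\|^2\big)$.
8. **end for**
9. **Return** a uniformly random point $\tilde x$ among $x_1,\dots,x_N$.

---

A direct implementation takes $O(|\Sigma|^2wTd)$ arithmetic operations.

**Iterate Update Rule:** Write $\mu_k=\nabla f(x_k)$. By (2), Step 6 satisfies
$f(x_{k+1})\le f(x_k)-\frac1{2L}\|\mu_k\|^2+\frac1{2L}\|\hat\nabla_k-\mu_k\|^2$. Summing over $k$ gives

$$\frac1N\sum_{k=1}^N\|\mu_k\|^2\le\frac{2L\Delta}N+\frac1N\sum_{k=1}^N\|\hat\nabla_k-\mu_k\|^2. \tag{5}$$

It therefore suffices to control the total estimation error.

**Byzantine Filtering Rule:** Dropping the index $k$, the evidence that $\tau$ supplies against $\sigma$ is

$$c(\sigma,\tau)=\langle p_\tau-p_\sigma,\;q_{\sigma\cap\tau}-q_\sigma\rangle-\tfrac14\|p_\tau-p_\sigma\|^2+2\|p_\sigma-q_\sigma\|^2. \tag{6}$$

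The first term checks whether the entries trusted by both schedules lean toward the proposal of $\tau$. The last term checks whether $\sigma$ reproduces its own proposal. Step 5 discounts schedules that fail these checks. Step 7 then *raises* the weight of schedules under which the FC has just made a large error. A weight cannot exceed one, which limits the total error under any schedule that passes the checks.

**Lemma 3.1.** *For arbitrary messages and every $\sigma\in\Sigma$,*

$$\frac\lambda8\sum_{k=1}^N\|\hat\nabla_k-p_{k,\sigma}\|^2\le\log\frac1{\pi(\sigma)}+\sum_{k=1}^N\log W_k(\sigma).$$

*Proof.* Fix $k$ and drop it from the notation. Put $u=p_\tau-p_\sigma$ and $\delta_\sigma=q_\sigma-p_\sigma$. The vector $q_{\sigma\cap\tau}$ cancels in the sum

$$c(\sigma,\tau)+c(\tau,\sigma)=\tfrac12\|u\|^2+\langle u,\delta_\tau-\delta_\sigma\rangle+2\|\delta_\sigma\|^2+2\|\delta_\tau\|^2\ge\tfrac14\|u\|^2. \tag{7}$$

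The inequality uses $|\langle u,\delta\rangle|\le\|u\|^2/8+2\|\delta\|^2$ twice.

Let $Z=\sum_\sigma r(\sigma)$ and $a(\sigma,\tau)=r(\sigma)\nu(\tau)e^{\lambda c(\sigma,\tau)}/W(\sigma)$. The definition of $W$ gives $\sum_{\sigma,\tau}a(\sigma,\tau)=Z$. By (7) and $r=\nu/W$,

$$r(\sigma)r(\tau)e^{\lambda\|p_\tau-p_\sigma\|^2/8}\le\sqrt{a(\sigma,\tau)a(\tau,\sigma)}\le\frac{a(\sigma,\tau)+a(\tau,\sigma)}2 .$$

The map $y\mapsto e^{\lambda\|y-p_\sigma\|^2/8}$ is convex, so Jensen's inequality yields

$$\sum_\sigma r(\sigma)e^{\lambda\|\hat\nabla-p_\sigma\|^2/8}\le\frac1Z\sum_{\sigma,\tau}r(\sigma)r(\tau)e^{\lambda\|p_\tau-p_\sigma\|^2/8}\le1 .$$

Thus the normalizing constant in Step 7 is at most one. Iterating over $k$,

$$1\ge\nu_{N+1}(\sigma)\ge\pi(\sigma)\prod_{k=1}^N\frac{e^{\lambda\|\hat\nabla_k-p_{k,\sigma}\|^2/8}}{W_k(\sigma)} .$$

Taking logarithms proves the claim. □

To show that a fitting schedule passes the checks, we use the following inequality [15, Theorem 6.7]. Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$-th variable. If $\sum_i(Z-Z_i)^2\le\zeta$ almost surely, then $\mathbb P[Z>\mathbb EZ+t]\le e^{-t^2/(2\zeta)}$ for all $t>0$.

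**Lemma 3.2.** *Let $\xi_i$ be finitely many i.i.d. centered vectors with $\|\xi_i\|\le v$. Let $D_i$ be fixed diagonal matrices with $\sum_iD_i^2\preceq\rho\,\mathrm{Id}$, where $\rho>0$. Then $X=\sum_iD_i\xi_i$ satisfies*

$$\text{(a)}\ \ \mathbb Ee^{\langle u,X\rangle}\le e^{\rho v^2\|u\|^2/2}\ \text{ for all }u,\qquad\text{(b)}\ \ \mathbb Ee^{\|X\|^2/(32\rho v^2)}\le e .$$

*Proof.* We have $|\langle u,D_i\xi_i\rangle|\le v\|D_iu\|$ and $\sum_i\|D_iu\|^2\le\rho\|u\|^2$. Hoeffding's lemma gives (a).

For (b), the $\xi_i$ have a common covariance of trace at most $v^2$, so $\mathbb E\|X\|^2\le\rho v^2$. Choose a unit vector $u$ with $\langle u,X\rangle=\|X\|$. Changing $\xi_i$ within the ball of radius $v$ lowers $\|X\|$ by at most $2v\|D_iu\|$. The cited inequality therefore applies to $\|X\|$ with $\zeta=4\rho v^2$.

Hence $Y=(\|X\|-v\sqrt\rho)_+$ satisfies $\mathbb P[Y>t]\le e^{-t^2/(8\rho v^2)}$. Integrating gives $\mathbb Ee^{Y^2/(16\rho v^2)}\le2$. Since $\|X\|^2\le2\rho v^2+2Y^2$, the expectation in (b) is at most $2e^{1/16}\le e$. □

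**Lemma 3.3.** *There is a random variable $R\ge0$ with $\mathbb Ee^R\le4$ such that*

$$\sum_{k=1}^N\|\hat\nabla_k-\mu_k\|^2\le\frac{Cv^2}B\Big(\frac Nh+\kappa\ell+\frac Rm\Big).$$

*Proof.* Let $\tilde A$ be the average $A$ computed from the clean gradients. Let $\bar z_I$ be the mean of all $nB$ clean gradients in a block $I$. For $I\in\{I_k,I_k'\}$, define

$$X_k(\sigma,\tau)=\tilde A(I_k',\sigma\cap\tau)-\tilde A(I_k',\sigma),\qquad Y_I(\sigma)=\tilde A(I,\sigma)-\bar z_I,\qquad Y_I^0=\bar z_I-\mu_k .$$

For nonempty sets $S\subseteq S'$, the vector $\mathbf 1_S/|S|-\mathbf 1_{S'}/|S'|$ sums to zero and has squared norm $1/|S|-1/|S'|$. Fix $\sigma,\tau$ and condition on everything before the relevant block. The three vectors above then have the form required by Lemma 3.2, with noises $z_{i,t}-\mu_k$. The respective values of $\rho$ are $\kappa/B$, $\rho_0/B$ and $1/(nB)$.

*Step 1: bounds for all schedules at once.* Define

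$$\tilde W_k(\sigma)=\sum_\tau\nu_k(\tau)\exp\Big(\lambda\langle p_{k,\tau}-p_{k,\sigma},X_k(\sigma,\tau)\rangle-\frac\lambda4\|p_{k,\tau}-p_{k,\sigma}\|^2\Big).$$

The weights $\nu_k$ and all proposals, corrupted or not, are determined before $I_k'$ begins. Since $\lambda^2\kappa v^2/(2B)=\lambda/4$, Lemma 3.2(a) shows that $\tilde W_k(\sigma)$ has conditional expectation at most one. With $I$ ranging over all $2N$ blocks, set

$$U_1=\sum_\sigma\pi(\sigma)\prod_k\tilde W_k(\sigma),\qquad U_2=\sum_\sigma\pi(\sigma)\prod_I\exp\Big(\frac{B\|Y_I(\sigma)\|^2}{32\rho_0v^2}-1\Big),$$

$$U_3=\prod_I\exp\Big(\frac{nB\|Y_I^0\|^2}{32v^2}-1\Big).$$

Successive conditioning, with Lemma 3.2(b) for $U_2$ and $U_3$, shows that each has expectation at most one. Put $R=\log(1+U_1+U_2+U_3)$, so that $\mathbb Ee^R\le4$.

*Step 2: the fitting schedule.* Let $\sigma$ attain the minimum in (4). The rest of the proof is pathwise, so $\sigma$ may depend on the whole run. The vectors $p_{k,\sigma}$, $q_{k,\sigma}$ and $q_{k,\sigma\cap\tau}$ read only uncorrupted entries, and hence equal their clean versions. Define

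$$Q=\sum_k\big(\|p_{k,\sigma}-\mu_k\|^2+\|q_{k,\sigma}-\mu_k\|^2\big)=\sum_I\|Y_I(\sigma)+Y_I^0\|^2 .$$

Keeping only the term $\sigma$ in $U_2$, and using $U_2,U_3\le e^R$ and (1), we obtain

$$Q\le\frac{64v^2}B\Big(\rho_0(2N+\ell+R)+\frac{2N+R}n\Big)\le\frac{64v^2}B\Big(\frac{2N+R}h+\kappa\ell\Big). \tag{8}$$

By (6), $\log W_k(\sigma)=\log\tilde W_k(\sigma)+2\lambda\|p_{k,\sigma}-q_{k,\sigma}\|^2$. Keeping only the term $\sigma$ in $U_1$ therefore gives

$$\sum_k\log W_k(\sigma)\le\ell+R+4\lambda Q .$$

Lemma 3.1 now yields $\sum_k\|\hat\nabla_k-p_{k,\sigma}\|^2\le\frac{16\kappa v^2}B(2\ell+R)+32Q$. Consequently,

$$\sum_k\|\hat\nabla_k-\mu_k\|^2\le\frac{32\kappa v^2}B(2\ell+R)+66Q .$$

Substitute (8) and use $\kappa+1/h=1/m$. □

## 4. CONVERGENCE GUARANTEES

We first state the rate for an arbitrary prior. We then apply it to specific attacks and prove the lower bound.

**Theorem 4.1.** *In either setting of Section 2, for every prior $\pi$ and every adversary, Algorithm 1 uses at most $T$ rounds and satisfies*

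$$\mathbb E\|\nabla f(\tilde x)\|^2\le C\left(\frac{L\Delta}T+v\sqrt{\frac{L\Delta}{hT}}+\frac{\kappa v^2(1+\mathbb E\ell)}T\right). \tag{9}$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac1N\sum_{k=1}^N\|\nabla f(x_k)\|^2\le C\left(\frac{L\Delta}T+v\sqrt{\frac{L\Delta}{hT}}+\frac{\kappa v^2\ell}T+\frac{v^2\log(4/\delta)}{mT}\right). \tag{10}$$

*Proof.* Put $\varepsilon_0=v\sqrt{L\Delta/(hT)}$, so that $\varepsilon_0=L\Delta/N_0=v^2N_0/(hT)$.

If $N_0<1$, then $N=1$. In this case (2) gives $\|\nabla f(x_1)\|^2\le2L\Delta\le2\varepsilon_0$, and both claims hold.

If $N_0\ge1$, then $N\le2N_0$, $1/N\le3/T+1/N_0$ and $NB\ge T/4$. By (5) and Lemma 3.3,

$$\frac1N\sum_k\|\mu_k\|^2\le\frac{6L\Delta}T+2\varepsilon_0+4C\Big(2\varepsilon_0+\frac{\kappa v^2\ell}T+\frac{v^2R}{mT}\Big).$$

Markov's inequality gives $R\le\log(4/\delta)$ with probability at least $1-\delta$, which proves (10). For (9), use $\mathbb ER\le\log4$, $1/m=\kappa+1/h$ and $v^2/(hT)\le\varepsilon_0$. □

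The first two terms of (9) are the rate of minibatch SGD run on $h$ nodes known to be normal. For fixed $L,\Delta,v$ and $\alpha$ bounded away from $1/2$, this rate is retained whenever $\mathbb E\ell=O(\sqrt{wT}/\alpha)$. If the schedule is random with law $\pi$, then $\mathbb E\ell$ is at most its Shannon entropy. A single prior can also serve many attack classes at once.

**Corollary 4.2.** *Let $\alpha\le1/3$, with no FC samples, and put $\psi=\alpha^2\log(e/\alpha)$. There is one prior for which*

$$\mathbb E\|\nabla f(\tilde x)\|^2\le C\Big(\frac{L\Delta}T+v\sqrt{\frac{L\Delta}{wT}}+\frac{v^2\Gamma}T\Big)$$

*in each case below. The FC knows neither the case nor its parameters $P,K,S,J\ge1$.*

| Attack | $\Gamma$ |
|---|---|
| A fixed Byzantine set | $\psi$ |
| A whole-vector schedule of period $P$ | $P\psi$ |
| At most $S$ switches among $K$ unknown Byzantine sets | $K\psi+\frac{\alpha S}w\log(KT)$ |
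| Coordinates split into $J$ unknown intervals, each with its own fixed Byzantine set | $J\psi+\frac{\alpha J}w\log d$ |

*Proof.* Let $\Lambda=\log\binom wb$, so that $\log2\le\Lambda\le\alpha w\log(e/\alpha)$. The first case is the second with $P=1$. The last three classes contain at most $e^{P\Lambda}$, $Ke^{K\Lambda}(KT)^S$ and $(de^\Lambda)^J$ schedules, respectively.

Mix the uniform distributions on these classes with weights $2^{-P}/3$, $2^{-K-S}/3$ and $2^{-J}/3$. Then $1+\ell$ is at most a constant times $P\Lambda$, $K\Lambda+S\log(KT)$ or $J(\Lambda+\log d)$, respectively. Apply (9) with $\kappa\le9\alpha/(2w)$ and $h\ge2w/3$. □

For a fixed set and fixed $L,\Delta,v$, the number of rounds is therefore $O\big(\frac1\epsilon+\frac1{w\epsilon^2}\big)$, and the term $\alpha^2/\epsilon^2$ of [1, 3] disappears. The same holds for any bounded period, even if every worker is corrupted once per period.

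We now show that the dependence on the description length cannot be improved. The attack draws its schedule from a small codebook and makes the messages look nearly the same under two different objectives.

**Theorem 4.3.** *Suppose that the FC has no samples, $1\le b<w/2$, $H\ge\log2$ and $d=1$. There is a family $\Sigma$ of at most $e^H$ schedules with the following property. For every randomized algorithm, even one designed for $\Sigma$, some problem satisfying Section 2 and some attack fitting a schedule in $\Sigma$ force*

$$\mathbb E\|\nabla f(\tilde x)\|^2\ge2^{-12}\,\mathcal B,\qquad\text{where }\ \mathcal B=\min\Big\{L\Delta,\ \alpha^2v^2,\ \frac{\kappa v^2H}T\Big\}.$$

*Proof.* Let $a=\min\{b,m\}$. Then $a/m\ge\alpha$ and $a/m^2\ge b/(m(m+b))=\kappa$. Define $\beta>0$ by

$$\beta^2=\min\Big\{\frac{a^2}{256m^2},\ \frac{aH}{512m^2T},\ \frac{8L\Delta}{v^2}\Big\}.$$

*Step 1: two problems.* Take $x_1=0$, $F(0)=0$ and $F'(x)=\max\{-v,\min\{v,Lx\}\}$. For $s\in\{\pm1\}$, let $f_s(x)=F(x)-vsx/2$. In problem $\theta\in\{\pm1\}$ the sign $s$ has mean $\theta\beta$, so the objective is $f^\theta(x)=F(x)-\theta v\beta x/2$. Conditions (2) and (3) hold, and the initial gap is $v^2\beta^2/(8L)\le\Delta$. For every $x$,

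$$|\nabla f^{+}(x)|^2+|\nabla f^{-}(x)|^2\ge v^2\beta^2/2. \tag{11}$$

Every message will have the form $F'(x)-vy/2$ for a sign $y$, and the joint law of these signs will not depend on the query points. The output of any algorithm is thus a randomized function of the $w\times T$ array of signs.

*Step 2: dividing the workers.* Reserve two disjoint sets $V_+,V_-$ of $b-a$ workers each. In problem $\theta$, the set $V_\theta$ is normal. The set $V_{-\theta}$ is Byzantine and sends independent signs of mean $-\theta\beta$. The signs of $V_+\cup V_-$ then have the same law in both problems, and they are independent of all other signs.

Split the remaining $m+2a$ workers as evenly as possible into $a$ groups. Each group has size $g\le\lceil m/a\rceil+2\le4m/a$, so $g\beta\le1/4$. In every round one member of each group is Byzantine, making $b$ Byzantines in total.

*Step 3: hiding the mean within a group.* For a member $i$ and $y\in\{\pm1\}^g$, define

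$$\phi_i(y)=\prod_{j=1}^g(1+\theta\beta y_j)-g\,y_i\int_0^{\theta\beta}\prod_{j\ne i}(1+uy_j)\,du .$$

For $u$ between $0$ and $\theta\beta$, we have $0<1+uy_j\le(1+\theta\beta y_j)/(1-\beta)$. Also $(1-\beta)^g\ge3/4$. Hence

$$\phi_i(y)\ge\big(1-\beta-\tfrac43g\beta\big)\prod_{j\ne i}(1+\theta\beta y_j)>0 .$$

Averaging $\phi_i$ over $y_i$ gives $\prod_{j\ne i}(1+\theta\beta y_j)$. Thus $\phi_i$ is a density relative to the uniform law, and under it the members other than $i$ have their normal joint law. A Byzantine member $i$ realizes $\phi_i$ by observing the other signs and drawing $y_i$ from the conditional distribution.

We need two further properties. First, $\sum_iy_i\prod_{j\ne i}(1+uy_j)$ is the derivative in $u$ of $\prod_j(1+uy_j)$. Therefore

$$\frac1g\sum_{i=1}^g\phi_i(y)=1\qquad\text{for every }y. \tag{12}$$

Second, the coefficient of $\prod_{j\in S}y_j$ in $\phi_i$ is $(\theta\beta)^{|S|}$ if $i\notin S$, and $(\theta\beta)^{|S|}(1-g/|S|)$ if $i\in S$. Writing $\mathbb E_y$ for the uniform average, Parseval's identity gives

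$$\mathbb E_y\phi_i^2\le(1+\beta^2)^{g-1}(1+g^2\beta^2)\le e^{2g^2\beta^2}. \tag{13}$$

*Step 4: a small codebook.* A *word* $\omega$ names one member of each group for each round. Under the corresponding attack, the signs of all groups over all rounds have a density $\Phi^\theta_\omega$, which is a product of factors $\phi_i$. By (12), the average of $\Phi^\theta_\omega(y)$ over a uniform word is one for every $y$. By (13), every word satisfies

$$\mathbb E_y(\Phi^\theta_\omega)^2\le e^{32\beta^2m^2T/a}\le e^{H/16}.$$

Draw $M=\lfloor e^H/2\rfloor\ge e^H/4$ independent uniform words, and let $\bar\Phi^\theta$ be the average of their densities. By independence of the words and convexity of the exponential,

$$\mathbb E_{\rm words}\mathbb E_y(\bar\Phi^\theta-1)^2\le\frac{e^{H/16}-1}M\le\frac{e^H-1}{16M}\le\frac14 .$$

The triangle and Cauchy–Schwarz inequalities give $\mathbb E_{\rm words}\mathbb E_y|\bar\Phi^+-\bar\Phi^-|\le1$. Fix $M$ words for which $\mathbb E_y|\bar\Phi^+-\bar\Phi^-|\le1$. Let $\Sigma$ consist of these words, each combined with either reserved set. Then $|\Sigma|\le2M\le e^H$.

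The adversary picks one of the $M$ words uniformly. The two laws of the sign array, and hence the two laws of the output, are within total variation distance $1/2$. By (11), the two expected squared gradients sum to at least $v^2\beta^2/4$. One of them is at least $v^2\beta^2/8\ge2^{-12}\mathcal B$. □

**Corollary 4.4.** *Suppose that the FC has no samples, $1\le b<w/2$ and $H\ge\log2$. Let $\mathcal R$ be the minimax value of $\mathbb E\|\nabla f(\tilde x)\|^2$ for the worst dimension and the worst known family of at most $e^H$ whole-vector schedules. Then*

$$2^{-12}\mathcal B\ \le\ \mathcal R\ \le\ C\Big(\mathcal B+\frac{L\Delta}T+v\sqrt{\frac{L\Delta}{wT}}\Big).$$

*In particular, fix $w,b,L,\Delta,v$ and let $H$ depend on $T$. Then $\mathcal R\to0$ if and only if $H=o(T)$, and $\mathcal R=O(T^{-1/2})$ if and only if $H=O(\sqrt T)$.*

*Proof.* The lower bound is Theorem 4.3. For the upper bound, we give one algorithm for each term of $\mathcal B$. Returning $x_1$ gives $2L\Delta$. Theorem 4.1 with the uniform prior gives the term $\kappa v^2H/T$, since $\ell\le H$ and $h\ge w/2$.

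For the term $\alpha^2v^2$, in each round average any $h$ messages whose pairwise distances are at most $2v$. The normal set shows that such a choice exists. Every such choice meets the normal set, so all chosen messages lie within $3v$ of $\mu_k$.

The error of this average differs from $\frac1h\sum_{i=1}^w(z_{i,t}-\mu_k)$ by at most $b$ terms of norm at most $3v/h$, and at most $2b$ terms of norm at most $v/h$. The difference therefore has norm at most $10\alpha v$. Let $\hat\nabla_k$ be the mean of these averages over $I_k\cup I_k'$. Then

$$\mathbb E\|\hat\nabla_k-\mu_k\|^2\le200\alpha^2v^2+\frac{2v^2}{hB}.$$

Apply (5) as in the proof of Theorem 4.1. The two equivalences follow from the upper and lower bounds on $\mathcal R$. □

## 5. CONCLUSION

A Byzantine attack adds at most order $\kappa v^2/T$ to the rate of minibatch SGD for each nat needed to describe where it acts. This one bound covers fixed, periodic, recurring and coordinate-wise attacks. The matching lower bound concerns the Byzantine term, for the worst family of a given size and an FC without samples. Particular families may be easier, and we do not claim optimality under a Byzantine majority. The main open problem is computational: Algorithm 1 enumerates pairs of schedules, and we do not know which priors admit a polynomial-time rule with the same guarantee.
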